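# Sharp convergence thresholds for higher-order methods in difference of convex programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Necoara's HO-DC algorithm minimizes $f+\psi-g$, with $f,\psi,g$ convex, using Taylor models of orders $p$ and $q$ for $f$ and $g$. Its adaptive variant AHO-DC was asserted to have similar guarantees. We show that this fails and determine what holds instead. Let $p\ne q$ and $m=\min(p,q)\ge2$. Bounded AHO-DC sequences converge on every problem with Kurdyka–Łojasiewicz parameter $r$ if and only if $r>(p+q)/(2m)$. They converge linearly on every such problem if and only if $r\ge(p+q+2)/(2m)$. At the first threshold we construct a semi-algebraic problem on which the iterates accumulate on a whole circle, although every subproblem is solved globally. The problem has a nonsmooth $\psi$ and depends on the parameters of the algorithm. For the same orders, the known global exponent $2m/(p+q+2)$ is exact for AHO-DC, while it improves to $m/(m+1)$ for HO-DC. Finally, for all $p,q\geq 1$ and rational $r>(m+1)/m$, we find the worst-case order of convergence of the objective values along bounded HO-DC sequences. It is $mr/(m+1)$ for $r\le2$ and jumps to $m(r-1)$ for $r>2$.

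## 1 Introduction

We study the difference of convex (DC) problem
$$\min_{x\in\mathbb R^n}F(x):=f(x)+\psi(x)-g(x),\tag{1}$$
where $\psi$ is proper, lower semicontinuous and convex, and the convex functions $f$ and $g$ have Lipschitz derivatives of orders $p$ and $q$ on $\operatorname{dom}\psi$. Throughout, $m=\min(p,q)$.

The classical DC algorithm [2] linearizes $g$, and the exponent in its rate $k^{-1/2}$ for the gradient norm is exact [3, 4]. Necoara [1] replaced both $f$ and $g$ by regularized Taylor models and proved three results for the resulting algorithm, HO-DC. The smallest subgradient norm is $O(k^{-2m/(p+q+2)})$. Bounded iterates converge under the Kurdyka–Łojasiewicz (KL) property. The convergence is linear when the KL parameter satisfies $r\ge(m+1)/m$. Section 6 of [1] introduces AHO-DC, which needs no Lipschitz constants, and asserts without a separate proof that all three results carry over.

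Such results are usually derived from a decrease inequality and a subgradient bound [5–8]. For methods of order $m$, the same two inequalities give the superlinear order $mr/(m+1)$ [9, 10], which extends the order $4/3$ of Nesterov and Polyak [11]. Higher orders are known under uniform convexity [12], and under error bounds for the set of second-order stationary points [8, 10, 13]. These are upper bounds, and they leave open whether an actual algorithm can be as bad as the two inequalities allow. The familiar examples of nonconvergent descent methods [14, 15] use functions that are not semi-algebraic.

*Contributions.* We prove the following.

(i) Let $p,q\ge2$ and $p\ne q$. Convergence of bounded AHO-DC sequences is guaranteed exactly when $r>(p+q)/(2m)$, and linear convergence exactly when $r\ge(p+q+2)/(2m)$. For rational $r$ we also obtain the exact sublinear rates. The lower bounds hold on semi-algebraic problems with globally solved subproblems (Theorem 5 and Corollary 1). Thus the two KL results of [1] do not extend to AHO-DC. Changing one exponent in its acceptance test restores them.

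(ii) For rational $r>(m+1)/m$ we determine the worst-case order of the objective values along bounded HO-DC sequences (Theorems 3 and 4). If $r\le2$, the order $mr/(m+1)$ is attained, even with strict local minimizers of the subproblems. If $r>2$, it improves to $m(r-1)$ with no further assumption, and this order is attained too.

(iii) Let $p,q\ge2$ and $p\ne q$. The global exponent of [1] is exact for AHO-DC, already with $n=1$ and $\psi=0$, but it is not exact for HO-DC (Theorem 1).

The examples depend on the parameters of the algorithms. Those in Theorems 4(ii) and 5 use a nonsmooth $\psi$.

## 2 Notations and preliminaries

Norms are Euclidean. We write $a_k\asymp b_k$ if $a_k/b_k$ stays between two positive constants for large $k$. The Taylor polynomial of order $p$ of $\phi$ at $x$ is $T_p^\phi(\cdot;x)$. If $D^p\phi$ is $L_p^\phi$-Lipschitz on a convex set, then on that set
$$|\phi(x')-T^\phi_p(x';x)|\le\frac{L_p^\phi\|x'-x\|^{p+1}}{(p+1)!},\qquad\|\nabla\phi(x')-\nabla T^\phi_p(x';x)\|\le\frac{L_p^\phi\|x'-x\|^{p}}{p!}.\tag{2}$$
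A homogeneous polynomial $H$ of degree $m+1$ satisfies
$$H(x')-T_m^H(x';x)=H(x'-x).\tag{3}$$

We call $F$ *weakly convex* if $F+L\|\cdot\|^2$ is convex for some $L$. For problem (1), $\partial F=\nabla f-\nabla g+\partial\psi$, and we put $S_F(x)=\operatorname{dist}(0,\partial F(x))$.

**Definition 1.** Let $(x_k)$ be bounded, with set of limit points $\Omega$, and let $F(x_k)$ decrease to $F_*$. The *KL property holds with parameter* $r>1$ if there are $\sigma,\epsilon>0$ such that
$$F(x)-F_*\le\sigma S_F(x)^r\quad\text{whenever }\operatorname{dist}(x,\Omega)\le\epsilon,\ \ F_*<F(x)<F_*+\epsilon.\tag{4}$$

This is the convention of [1]; the usual KL exponent is $1/r$. The property with parameter $r$ implies it with every smaller parameter. We write
$$\Delta_k=F(x_k)-F_*,\qquad s_k=x_{k+1}-x_k,\qquad\beta=\frac r{r-1},\qquad V(y)=\frac{|y|^\beta}{\beta}.$$
Note that $V=|V'|^r/\beta$.

We use two facts from semi-algebraic geometry [16]. First, a function defined from semi-algebraic functions by a first-order formula is semi-algebraic. Second, a semi-algebraic function $b$ on $(0,\epsilon)$ has a convergent Puiseux expansion at $0$. Hence, if $b(d)=O(d)$, then $b$ is smooth for small $d>0$ and
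$$b(d)=b_0d+\tilde b(d),\qquad\tilde b^{(j)}(d)=o(d^{1-j})\quad(j\ge0,\ d\downarrow0).\tag{5}$$

## 3 Higher-order DC algorithms

The following assumption is in force throughout, and all our examples satisfy it.

**Assumption 1.** The function $\psi$ is proper, lower semicontinuous and convex, with closed domain. On this domain $f$ and $g$ are convex, $D^pf$ is $L_p^f$-Lipschitz and $D^qg$ is $L_q^g$-Lipschitz. Problem (1) has a solution.

In [1], $\psi$ is also called "simple". This informal requirement concerns the cost of the subproblems and enters none of the convergence proofs there. We do not impose it.

Fix $M_p,M_q>0$ and put
$$\omega(\rho)=\frac{M_p\rho^{p+1}}{(p+1)!}+\frac{M_q\rho^{q+1}}{(q+1)!},\qquad\lambda(\rho)=\frac{\omega'(\rho)}\rho,\qquad t_*=\max\Big\{\frac{L_p^f}{M_p},\frac{L_q^g}{M_q}\Big\}.$$
Let $\mu>0$ be the coefficient of $\rho^{m+1}$ in $\omega$. The model with regularization parameters $tM_p,tM_q$ is
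$$\mathcal M_t(x';x)=T_p^f(x';x)+\psi(x')-T_q^g(x';x)+t\,\omega(\|x'-x\|).$$
By (2), with $\rho=\|x'-x\|$,
$$\mathcal M_t(x';x)=F(x')+E(x';x)+t\omega(\rho),\qquad|E|\le t_*\omega(\rho),\quad\|\nabla_{x'}E\|\le t_*\omega'(\rho).\tag{6}$$
A point $x^+$ is *admissible* for $\mathcal M_t(\cdot;x)$ if it is stationary for this model and $\mathcal M_t(x^+;x)\le F(x)$. The model is coercive and lower semicontinuous, so it has global minimizers, and these are admissible.

> **Algorithm HO-DC [1].** Choose $x_0\in\operatorname{dom}\psi$ and $M_p,M_q$ with $t_*<1$. For $k\ge0$, let $x_{k+1}$ be admissible for $\mathcal M_1(\cdot;x_k)$.

> **Algorithm AHO-DC [1].** Choose $x_0\in\operatorname{dom}\psi$ and $M_p,M_q,\gamma>0$, and set $t_0=1$. For $k\ge0$, try $t=t_k,2t_k,4t_k,\dots$, computing each time an admissible point $x^+$ for $\mathcal M_t(\cdot;x_k)$, until
> $$F(x^+)\le F(x_k)-\gamma\|x^+-x_k\|^a.$$
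> Then set $x_{k+1}=x^+$ and $t_{k+1}=t/2$.

The test exponent in [1] is $a=(p+q+2)/2$. We allow any rational $a\in[m+1,\max(p,q)+1]$. *For HO-DC we set $a=m+1$.*

The statement of AHO-DC in [1] asks only for stationary trial points, but its termination argument uses the model decrease as well. Our lower bounds hold under either reading.

**Lemma 1.** *Both algorithms are well defined, and there are $\gamma,C>0$ such that*
$$F(x_k)-F(x_{k+1})\ge\gamma\|s_k\|^a,\qquad S_F(x_{k+1})\le C\|s_k\|^m\qquad(k\geq 0).\tag{7}$$

*Proof.* By (6), an admissible point $x^+=x+s$ satisfies
$$F(x)-F(x^+)\ge(t-t_*)\omega(\|s\|),\qquad\xi:=-\nabla E(x^+;x)-t\lambda(\|s\|)s\in\partial F(x^+).\tag{8}$$
There is $c>0$ with $\omega(\rho)\ge c\rho^a$ for all $\rho\ge0$. This gives the first inequality for HO-DC. It also shows that AHO-DC accepts every $t\ge t_*+\gamma/c$, so the accepted values of $t$ are bounded. The steps are bounded because $F$ is bounded below. Hence $\|\xi\|\le(t+t_*)\omega'(\|s\|)\le C\|s\|^m$. ∎

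All but one of our examples are built with the next lemma.

**Lemma 2.** *Let $p,q\ge2$. Let $F$ be lower semicontinuous and weakly convex, with closed convex domain $X$, and let it attain its minimum. Let $h\in C^m(\mathbb R^n)$ have bounded Hessian and Lipschitz $m$th derivative on $X$. Then $F$ has a decomposition (1) satisfying Assumption 1 for which*
$$\mathcal M_t(x';x)=F(x')+T_m^h(x';x)-h(x')+t\omega(\|x'-x\|).\tag{9}$$
*Both $L_p^f$ and $L_q^g$ are at most the Lipschitz constant of $D^mh$. The components are semi-algebraic if $F$ and $h$ are. If $F=h$, one can take $\psi=0$.*

*Proof.* For large $C$ let $\psi=F-h+C\|x\|^2$. If $p=m$, take $f=h+C\|x\|^2$ and $g=2C\|x\|^2$. Otherwise take $f=0$ and $g=C\|x\|^2-h$. Taylor polynomials of order at least two reproduce quadratics, which gives (9). If $F=h$, then $\psi$ is quadratic and can be moved into $f$. ∎

## 4 Global convergence rates

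**Theorem 1.** *(i) Both algorithms satisfy $\min_{1\le i\le k}S_F(x_i)=O(k^{-m/a})$.*

*(ii) Let $p,q\ge2$, $M_p,M_q,\gamma>0$ and $1/a<\alpha<1$. There is a smooth univariate problem with $\psi=0$ on which every AHO-DC subproblem has exactly one stationary point and $\min_{i\le k}|F'(x_i)|\asymp k^{-m\alpha}$.*

*Proof.* (i) By (7), $\sum_{i\ge1}S_F(x_i)^{a/m}<\infty$.

(ii) We interpolate a prescribed run, in the manner of [17]. For an integer $k_0\ge1$ let
$$s_k=(k+k_0)^{-\alpha},\quad x_k=\sum_{j<k}s_j,\quad F_k=\gamma\sum_{j\ge k}s_j^a,\quad\ell_k(x)=F_k-\omega'(s_k)(x-x_k).$$
Then $x_k\to\infty$. Take smooth functions $\chi,\phi:[0,1]\to[0,1]$ such that $\chi=0$ near $0$, $\chi=1$ near $1$, $\phi=0$ near both ends, and $\phi=1$ near $2^{1/m}-1$. For $x=x_k+vs_k$ with $v\in[0,1]$, define
$$F(x)=(1-\chi(v))\ell_k(x)+\chi(v)\ell_{k+1}(x)+Bs_k^{m+1}\phi(v).$$
The difference $\ell_{k+1}-\ell_k$ is affine in $v$, with coefficients $O(s_k^{m+1})$. So $F$ is smooth and bounded, and $F^{(j)}=O(s_k^{m+1-j})$ for $2\le j\le m+1$. Extend $F$ smoothly to $x<0$ so that it is constant for $x\le-2$ and $F(-1)<\inf_{x\ge0}F(x)$. Then $F$ attains its minimum. Apply Lemma 2 with $h=F$.

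The model at $x_k$ is the strictly convex function $\ell_k+t\omega(|\cdot-x_k|)$. For $t=1$ its minimizer is $x_{k+1}$, which passes the test with equality.

For $t=1/2$ the step $s'$ solves $\omega'(s')=2\omega'(s_k)$. As $k_0\to\infty$, we have $s'/s_k\to2^{1/m}$ and $s_{k+1}/s_k\to1$, uniformly in $k$. For large $k_0$, the trial point therefore lies in the part of $[x_{k+1},x_{k+2}]$ where $\phi=1$. There $F\ge F_k+(B-C_0)s_{k+1}^{m+1}$, with $C_0$ independent of $B$, $k$ and $k_0$. Taking $B>C_0$, this trial is rejected.

Hence AHO-DC generates $(x_k)$, and $|F'(x_k)|=\omega'(s_k)\asymp k^{-m\alpha}$. ∎

For HO-DC, part (i) gives the usual exponent $m/(m+1)$ of methods of order $m$ [18], which exceeds that of [1] when $p\ne q$. For AHO-DC with $a=(p+q+2)/2$ and $p,q\ge2$, part (ii) shows that the exponent of [1] cannot be increased.

## 5 Convergence analysis under KL

We first record what (7) gives for both algorithms. The argument is a routine variant of [5].

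**Theorem 2.** *Let either algorithm generate a bounded sequence, and let the KL property hold with parameter $r$.*

*(i) If $mr\ge a$, then $\Delta_k$ and $x_k$ converge linearly.*

*(ii) If $mr<a$ and $\alpha=1/(a-mr)$, then $\Delta_k=O(k^{-\alpha mr})$. If moreover $mr>a-1$, then $x_k$ converges to some $x^*$ and $\|x_k-x^*\|=O(k^{1-\alpha})$.*

*Proof.* If some $\Delta_k$ vanishes, the sequence is eventually constant by (7). Otherwise, put $\theta=a/(mr)$. For large $k$, (4) and (7) give
$$\Delta_{k+1}\le C\|s_k\|^{mr},\qquad\Delta_{k+1}^\theta\le C(\Delta_k-\Delta_{k+1}).\tag{10}$$
If $\theta\le1$, then $\Delta_k$ decays geometrically, and so does $\|s_k\|\le(\Delta_k/\gamma)^{1/a}$.

Let $\theta>1$. The increment $\Delta_{k+1}^{1-\theta}-\Delta_k^{1-\theta}$ is at least $(\theta-1)2^{-\theta}/C$ if $\Delta_{k+1}\ge\Delta_k/2$, and at least $(2^{\theta-1}-1)\Delta_0^{1-\theta}$ otherwise. Thus $\Delta_k=O(k^{-1/(\theta-1)})=O(k^{-\alpha mr})$. By Hölder's inequality,
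$$\sum_{j=k}^{2k-1}\|s_j\|\le k^{1-1/a}(\Delta_k/\gamma)^{1/a}=O(k^{1-\alpha}).$$
If $mr>a-1$, then $\alpha>1$, and we sum over dyadic blocks. ∎

For $a=m+1$ these are the KL results of [1]. The rest of this section finds the true order of HO-DC when $r>(m+1)/m$. Part (a) of the next lemma is a known consequence of the KL property (see [19]). Part (b) is what distinguishes the case $r>2$.

**Lemma 3.** *Let (4) hold with $\Omega=\{x^*\}$, and let $Z=\{x:F(x)\le F_*\}$.*

*(a) Near $x^*$ we have $\operatorname{dist}(x,Z)\le C(F(x)-F_*)_+^{1-1/r}$.*

*(b) Let $r>2$ and $\delta=1-2/r$. There are $K,\rho_0>0$ such that*
$$\langle\xi,v-x\rangle\le K\|\xi\|\,\|v-x\|^{1+\delta}$$
*whenever $x\notin Z$, $\|x-x^*\|\le\rho_0$, $\xi\in\partial F(x)$, $v\in Z$ and $\|v-x\|\le\rho_0$.*

*Proof.* (a) By lower semicontinuity, $Z$ is closed and contains $x^*$. Put $\varphi=(F-F_*)_+^{1-1/r}$. It suffices to treat $x$ with $\varphi(x)$ small. Fix $0<c<(1-1/r)\sigma^{-1/r}$ and let $x'$ minimize $\varphi+c\|\cdot-x\|$. Then $\varphi(x')+c\|x'-x\|\le\varphi(x)$.

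Suppose that $\Delta:=F(x')-F_*>0$. By concavity of the power function, $x'$ locally minimizes $(1-1/r)\Delta^{-1/r}F+c\|\cdot-x\|$. Hence $S_F(x')<(\Delta/\sigma)^{1/r}$, contradicting (4). So $x'\in Z$ and $\operatorname{dist}(x,Z)\le\varphi(x)/c$.

(b) Since $\nabla g$ is locally Lipschitz, $F+L\|\cdot\|^2$ is convex near $x^*$ for some $L$. We may assume $\xi\ne0$. Let $v$ maximize
$$\Theta(v)=\Big\langle\frac\xi{\|\xi\|},\frac{v-x}{\|v-x\|}\Big\rangle-K\|v-x\|^\delta$$
over the compact set $\{v\in Z:\|v-x\|\le\rho_0\}$. Suppose that $\Theta(v)>0$, and put $\rho=\|v-x\|$. Then $\langle\xi,v-x\rangle>0$, so weak convexity gives $F(x)\le F_*+L\rho^2$. Consequently
$$F\big(\tfrac{x+v}2\big)\le\tfrac12F(x)+\tfrac12F(v)+\tfrac L4\rho^2\le F_*+L\rho^2.$$
By (a), some $v'\in Z$ lies within $C_1\rho^{1+\delta}$ of this midpoint, where $C_1$ does not depend on $K$. Choose $\rho_0$ so small that $C_1\rho_0^\delta\le1/4$. Then $\|v'-x\|\le3\rho/4$, and the unit vectors along $v'-x$ and $v-x$ differ by at most $4C_1\rho^\delta$. Therefore
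$$\Theta(v')\ge\Theta(v)+\big(K(1-(3/4)^\delta)-4C_1\big)\rho^\delta.$$
For large $K$ this contradicts maximality. ∎

**Theorem 3.** *Let HO-DC generate a bounded sequence, and let the KL property hold with parameter $r>(m+1)/m$. Then $\Delta_{k+1}=O(\Delta_k^{mr/(m+1)})$. If $r>2$, or if all subproblems are solved globally, then $\Delta_{k+1}=O(\Delta_k^{m(r-1)})$.*

*Proof.* The first claim follows from (7) and (10), as in [9].

For the second, $x_k\to x^*$ by Theorem 2. Let $v_k$ be a point of $Z$ nearest to $x_k$, and let $D_k=\|x_k-v_k\|\to0$. By (10) and Lemma 3(a), it suffices to prove $\|s_k\|=O(D_k)$.

If the subproblems are solved globally, this follows from (6):
$$F_*+(1-t_*)\omega(\|s_k\|)\le\mathcal M_1(x_{k+1};x_k)\le\mathcal M_1(v_k;x_k)\le F_*+2\omega(D_k).$$

Now let $r>2$. We may assume $s_k\ne0$ and $\Delta_{k+1}>0$. By (6), the subgradient $\xi$ in (8) satisfies
$$\langle\xi,-s_k\rangle\ge(1-t_*)\omega'(\|s_k\|)\|s_k\|,\qquad0<\|\xi\|\le2\omega'(\|s_k\|).$$
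Write $-s_k=(x_k-v_k)+(v_k-x_{k+1})$ and apply Lemma 3(b). For large $k$,
$$\tfrac{1-t_*}2\|s_k\|\le D_k+K(\|s_k\|+D_k)^{1+\delta}.$$
Since $\|s_k\|+D_k\to0$, we get $\|s_k\|=O(D_k)$. ∎

Bounding the step by the distance to the solution set is the approach of [13]. The new point is that, for $r>2$, this bound holds for every admissible point.

**Theorem 4.** *Let $r>(m+1)/m$ be rational and $M_p,M_q>0$. Each of the following occurs for a convergent HO-DC sequence on a semi-algebraic problem with KL parameter $r$.*

*(i) All subproblems are strictly convex and $\Delta_{k+1}\asymp\Delta_k^{m(r-1)}$.*

*(ii) Provided $r\le2$: every $x_{k+1}$ is a strict local minimizer of its subproblem and $\Delta_{k+1}\asymp\Delta_k^{mr/(m+1)}$.*

*Proof.* (i) Take the classical example $f=g=0$, $\psi=V$, with $x_0>0$. Then $x_k\downarrow0$ and $x_{k+1}=\omega'(x_k-x_{k+1})^{r-1}=o(x_k)$. Hence $x_{k+1}\asymp x_k^{m(r-1)}$.

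(ii) Here $m\ge2$ and $\tau:=mr/(m+1)\in(1,2)$. Let
$$F(z_1,z_2,y)=z_1z_2+V(y)\quad\text{on }X=[0,1]^2\times[-1,1].$$
Near the origin $S_F\ge|V'(y)|$, and $S_F\ge\|z\|$ when $z_1z_2>0$. Since $r\le2$, this gives (4).

Put $R(z)=z_1z_2\|z\|^{m-2+\tau}$. This function is smooth away from $0$ and homogeneous of degree $m+\tau>m+1$, so it is $C^{m+1}$. The polynomial $\Pi(v)=T_m^R((0,v);(1,0))$ satisfies $\Pi(0)=0$ and
$$\Pi'(0)=\sum_{j=0}^{m-1}(-1)^j\binom{m-1+\tau}j=(-1)^{m-1}\binom{m-2+\tau}{m-1}\ne0.$$
Apply Lemma 2 with
$$h=\eta y\big[(-z_1)^m+(-z_2)^m\big]-(m+1)\mu\varepsilon\,\frac{R(z)}{\Pi'(0)},\qquad3\mu\varepsilon^{m+1}=\frac{\eta^r}\beta,$$
where $\eta,\varepsilon>0$ are so small that $t_*<1$.

Consider a point $x=(d,0,y)$ with $d>0$ small and
$$2\mu d^{m+1}\le F(x)\le4\mu d^{m+1}.\tag{11}$$
Since $\beta<m+1$, we have $y=o(d)$. By (3) and (9), the model at $x'=(0,d',y')$ equals
$$V(y')-\eta(y'-y)\big(d^m+(-d')^m\big)-(m+1)\mu\varepsilon d^{m+\tau}\frac{\Pi(d'/d)}{\Pi'(0)}+\omega\Big(\sqrt{d^2+d'^2+(y'-y)^2}\Big).$$
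Consider this expression on the square $|d'|,|y'|\le cd$. The first term is convex, and the last has Hessian at least $(m+1)\mu d^{m-1}I$. The other two have Hessians of norm $(O(c)+o(1))d^{m-1}$. For a small fixed $c$, the expression is thus strongly convex with modulus $\mu d^{m-1}$.

At the point $(0,(\eta d^m)^{r-1})$, which has norm $o(d)$, its gradient is $o(d^m)$. So it has an interior minimizer with $d',y'=o(d)$. The two stationarity equations then give
$$V'(y')=(\eta+o(1))d^m,\qquad d'=(\varepsilon+o(1))d^\tau.$$
At this point the derivative of the model in $z_1'$ is $d'+O(d^m)$, which is positive because $\tau<m$. Hence $x'$ is a strict local minimizer on $X$. It is admissible, since its model value is $(\mu+o(1))d^{m+1}<F(x)$.

Finally,
$$F(x')=(\eta^r/\beta+o(1))d^{mr}=(3\mu+o(1))d'^{\,m+1}.$$
So $x'$ satisfies (11) with $z_1$ and $z_2$ exchanged, and the problem is symmetric in these variables. Iterating from a small $d_0$ gives $\Delta_k\asymp d_k^{m+1}$ and $d_{k+1}\asymp d_k^\tau$. ∎

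For $p=q=r=2$, the order $4/3$ of [11] is therefore exact for composite cubic regularization with locally solved subproblems. Global solutions give order $2$.

## 6 Adaptive HO-DC algorithm under KL

We now show that Theorem 2(ii) is exact for AHO-DC.

**Theorem 5.** *Let $p,q\ge2$ and $a>m+1$. Let $r\in(1,a/m)$ be rational and $\alpha=1/(a-mr)$. For any $M_p,M_q,\gamma>0$ there are a semi-algebraic problem in $\mathbb R^{12}$ with compact domain and a starting point with the following properties. When all subproblems are solved globally, AHO-DC generates a unique sequence, the KL property holds with parameter $r$, and $\Delta_k\asymp k^{-\alpha mr}$. Moreover:*

*(i) if $mr\le a-1$, the set of limit points is a circle;*

*(ii) if $mr>a-1$, then $\|x_k-x^*\|\asymp k^{1-\alpha}$.*

In the construction, a variable $z$ hops cyclically between the three edges of the orthant $\mathbb R^3_+$, at a slowly decreasing distance $d$ from the origin. The Taylor remainder of each hop exerts a force of order $d^m$ on two other variables. It turns a point $u$ of the unit circle by an angle of order $d$. It also holds a scalar $y$ at the level $V'(y)\asymp d^m$. As $d$ decreases, $V(y)$ falls just fast enough to pass the acceptance test.

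We first build the hopping mechanism. Indices are taken modulo $3$, the vectors $e_j$ are the standard basis of $\mathbb R^3$, and
$$Q(z)=-\sum_jz_jz_{j+1}^{m-1},\qquad\chi_j(z)=\frac{z_j^{2m}}{z_1^{2m}+z_2^{2m}+z_3^{2m}},\qquad A=(m+1)2^{(m-1)/2}.$$
Note that $Q(d'e_2-de_1)=d\,d'^{\,m-1}$.

**Lemma 4.** *Let $m\ge2$. There is a semi-algebraic function $h_0$ on $\mathbb R^3$, smooth away from $0$, positively homogeneous of degree $m+1$ and invariant under cyclic shifts, such that the functions*
$$\Phi_t(\zeta)=T_m^{h_0}(\zeta;e_1)-h_0(\zeta)+t\|\zeta-e_1\|^{m+1},\qquad\zeta\in\mathbb R^3_+,$$
*have the following properties.*

*(a) $h_0(\zeta)\le\frac14\|\zeta\|^{m+1}$ on $\mathbb R^3_+$, and $\Phi_0(ve_2)=-Av$ for $v\ge0$.*

*(b) The only minimizer of $\Phi_1$ is $e_2$, and there $\partial_1\Phi_1$, $\partial_3\Phi_1$ and $\partial_2^2\Phi_1$ are positive.*

*(c) Every minimizer $\zeta$ of $\Phi_{1/2}$ satisfies $Q(\zeta-e_1)>1$.*

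*Proof.* Let $P(z)=z_1z_2+z_2z_3+z_3z_1$. Set $h_0(0)=0$ and
$$H_j(z)=Az_jz_{j+1}\big[(-1)^mz_j^{m-1}+2z_{j+1}^{m-2}z_{j+2}\big],\qquad h_0=\sum_j\chi_jH_j-\Lambda\Big(\frac{P(z)}{\|z\|}\Big)^{m+1}.$$
The function $h_0$ vanishes on the three axes, and $h_0-H_j=O(\|z-e_j\|^{m+1})$ near $e_j$. By (3),
$$T_m^{h_0}(\zeta;e_1)=A\zeta_2\big[(-\zeta_1)^m-(1-\zeta_1)^m+2\zeta_2^{m-2}\zeta_3\big].$$
This gives the identity in (a). On the orthant, with $v=P(z)/\|z\|^2\ge0$, we have $h_0\le(3Av-\Lambda v^{m+1})\|z\|^{m+1}$. So the inequality in (a) holds for all $\Lambda\ge\Lambda_0$, for some $\Lambda_0$. Then $\Phi_t$ is coercive for $t\in\{1/2,1\}$.

On the first and third half-axes, $\Phi_t\ge0$. On the second,
$$\Phi_t(ve_2)=-Av+t(1+v^2)^{(m+1)/2}.$$
This function has positive second derivative. At $v=1$ it is negative and has derivative $A(t-1)$. Hence, on the union of the half-axes, $\Phi_t$ has a unique minimizer $v_te_2$, with $v_1=1$ and $v_{1/2}>1$.

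The term of $\Phi_t$ multiplied by $\Lambda$ is continuous and nonnegative on the orthant, and vanishes exactly on the half-axes. For $\Lambda\ge\Lambda_0$ the minimizers of $\Phi_t$ stay in a fixed compact set. As $\Lambda\to\infty$, their cluster points lie on the half-axes and minimize $\Phi_t$ there. Thus all minimizers tend to $v_te_2$. Since $Q(v_{1/2}e_2-e_1)>1$, this proves (c) for large $\Lambda$.

Finally, $\nabla h_0(e_2)=\nabla H_2(e_2)=(-1)^mAe_3$, and therefore
$$\nabla\Phi_1(e_2)=A\big(m-1,\ 0,\ 2-(-1)^m\big).$$
So $e_2$ is a strict local minimizer on the orthant for $\Lambda=\Lambda_0$. It remains one, on the same neighbourhood, for every larger $\Lambda$. This proves (b) for large $\Lambda$. ∎

*Proof of Theorem 5.* Put $\nu=a-mr=1/\alpha$ and $\mu'=2^{(m+1)/2}\mu$. We fix a small $\eta>0$ first and then take $d$ small. The symbol $o(\cdot)$ refers to $d\downarrow0$ with all other constants fixed. The constants in $O(\eta)$ and $O(\eta^2)$ do not depend on $\eta$ or $d$.

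*Step 1: the intended step.* For a constant $B>0$ chosen below, let
$$G(d)=\eta d^m+B(d^{m+\nu}+d^{a-1}),\qquad Y(d)=G(d)^{r-1}.$$
Then $V'(Y(d))=G(d)=(\eta+o(1))d^m$. For $\kappa$ in a compact subset of $(0,\infty)$, put $d_+=d(1-\kappa d^\nu)$. With $c_1=m(r-1)\eta^{r-1}$,
$$\delta:=Y(d)-Y(d_+)=(c_1\kappa+o(1))d^{a-m}=o(d).$$
The last equality uses $a>m+1$. Define $\vartheta\in(0,\pi/2)$ and $\rho>0$ by
$$\lambda(\rho)\tan\vartheta=\eta\,d\,d_+^{m-1},\qquad\rho^2=2d^2+2d_+^2+2(1-\cos\vartheta)+\delta^2.\tag{12}$$
As a function of $\vartheta$, the product $\lambda(\rho)\tan\vartheta$ increases strictly from $0$ to $\infty$. So the solution is unique and continuous in $\kappa$. Since $\rho\ge d$, we have $\vartheta\le\eta d/\mu$. It follows that
$$\rho=(2+O(\eta^2)+o(1))d\le3d,\qquad\lambda(\rho)\asymp d^{m-1},\qquad\vartheta\asymp\eta d.\tag{13}$$

Choose $\kappa_0$ with $\eta c_1\kappa_0>3^a\gamma$. For $\kappa\ge\kappa_0$ and small $d$, convexity of $V$ gives
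$$V(Y(d))-V(Y(d_+))\ge G(d_+)\delta=(\eta c_1\kappa+o(1))d^a\ge\gamma\rho^a.\tag{14}$$
We select $\kappa$ so that
$$G(d_+)-\eta\,d\,d_+^{m-1}-\lambda(\rho)\delta=0.\tag{15}$$
The left-hand side equals
$$d^{m+\nu}\big[B-\eta\kappa+o(1)\big]+d^{a-1}\big[B-c_1\kappa\lambda(\rho)d^{1-m}+o(1)\big].$$
For small $d$, the factor $\lambda(\rho)d^{1-m}$ lies between positive constants independent of $B$ and $\kappa$. Choose $B$ so that both brackets are positive at $\kappa_0$. Then choose $\kappa_1>\kappa_0$ so that both are negative at $\kappa_1$. For small $d$, equation (15) has a root in $[\kappa_0,\kappa_1]$, and we take the smallest. Now $d_+,\delta,\rho,\cos\vartheta$ and $\sin\vartheta$ are semi-algebraic functions of $d$.

Define the semi-algebraic function $b$ by
$$-\mu'Ad^m+m\,b(d)\,d_+^{m-1}-(m-1)\eta\,d\,d_+^{m-2}(\sin\vartheta-\delta)+2\lambda(\rho)d_+=0.\tag{16}$$
Since $\mu'A=(m+1)2^m\mu$, the estimates (13) give $b(d)=(O(\eta^2)+o(1))d$. So (5) holds with $b_0=O(\eta^2)$. Multiply $b$ by a $C^{m+1}$ piecewise polynomial cutoff with values in $[0,1]$, equal to $1$ near $0$. We may then assume that $b$ is $C^{m+1}$ on $(0,\infty)$, that $|b(d)|\le\eta d$ for all $d$, and that (16) holds for small $d$.

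*Step 2: the problem.* Write $x=(z,u,w,y)\in\mathbb R^3\times\mathbb C\times\mathbb C^3\times\mathbb R=\mathbb R^{12}$. Let $h=\mu'h_0+h_1+\eta h_2$, where
$$h_1(z)=b(\|z\|)\sum_j\chi_j(z)z_{j+1}^m,\qquad h_2(x)=-\sum_j\big(yz_j+\operatorname{Im}(u\bar w_j)\big)z_{j+1}^{m-1},$$
and $h_1(0)=0$. By homogeneity and (5), the $j$th derivatives of $h_0$ and $h_1$ are $O(\|z\|^{m+1-j})$ for $z\ne0$ and $j\le m+1$. Hence $h$ is $C^m$, with locally Lipschitz $m$th derivative.

Let
$$X=\{x:z\in[0,1]^3,\ |u|\le1,\ |w_j|\le1,\ |y|\le1\},\qquad N(x)=1-|u|^2+\|w-uz\|,$$
and $\mathcal N=\{x\in X:N(x)=0\}$. Given $x\in X$, replace $u$ by a nearest unit complex number $\hat u$, and $w$ by $\hat uz$. This gives $\hat x\in\mathcal N$ with the same $z$ and $y$, and $\|x-\hat x\|\le3N(x)$.

The functions $T_m^h(\cdot;x)-h+t\omega(\|\cdot-x\|)$, for $x\in X$ and $0<t\le1$, have a common Lipschitz constant on $X$. Let $\Gamma$ exceed three times this constant, and define
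$$F(x)=\Gamma N(x)+V(y)\quad\text{on }X,\qquad F=+\infty\quad\text{elsewhere}.$$
The function $N$ is a supremum of quadratics with uniformly bounded Hessians, so $F+L\|\cdot\|^2$ is convex for some $L$. Apply Lemma 2. By the choice of $\Gamma$, all global minimizers of the models with $t\le1$ lie in $\mathcal N$.

We check (4), with $F_*=0$, at all points where $F$ is small. If $N(x)=0$, then $S_F(x)\ge|V'(y)|$, so $F(x)\le S_F(x)^r$. If $N(x)>0$, the subgradient inequality between $x$ and $\hat x$ gives $\Gamma N\le3NS_F+9LN^2$. So $S_F(x)\ge\Gamma/4$ when $F(x)$ is small. This proves (4).

*Step 3: the model on $\mathcal N$.* Let the current point be
$$x=(de_1,\ u,\ ude_1,\ Y(d)),\qquad|u|=1.$$
Take $x'=(z',u',u'z',y')\in\mathcal N$, with $u'=e^{\mathrm i\varphi}u$ and $|\varphi|\le\pi$. Direct computation gives $\operatorname{Im}\big((u'-u)\overline{(w'_j-w_j)}\big)=(z_j'-z_j)\sin\varphi$. Hence
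$$h_2(x'-x)=(y'-y+\sin\varphi)\,Q(z'-z).$$
We also have
$$\|x'-x\|^2=2\|z'-z\|^2+2(1+\langle z,z'\rangle)(1-\cos\varphi)+(y'-y)^2.\tag{17}$$
Moreover, $T_m^{h_1}(z';de_1)=b(d)z_2'^{\,m}$. By (3) and (9),
$$\begin{aligned}\mathcal M_t(x';x)={}&V(y')+\mu'd^{m+1}\Phi_0(z'/d)+b(d)z_2'^{\,m}-h_1(z')\\&-\eta(y'-y+\sin\varphi)Q(z'-z)+t\omega(\|x'-x\|).\end{aligned}\tag{18}$$
For $t=1$ and $z'=d'e_2$, this becomes
$$V(y')-\mu'Ad^md'+b(d)d'^{\,m}-\eta\,d\,d'^{\,m-1}(y'-y+\sin\varphi)+\omega(\|x'-x\|).$$
Equations (16), (12) and (15) say that its derivatives in $d'$, $\varphi$ and $y'$ vanish at
$$(d',\varphi,y')=(d_+,\vartheta,Y(d_+)).\tag{19}$$

*Step 4: location of the global minimizers.* Let $t\in\{1/2,1\}$, and rescale by $z'=d\zeta$, $\varphi=dv_1$ and $y'=y+dv_2$. Then
$$\frac{\mathcal M_t(x';x)-F(x)}{d^{m+1}}=\Psi_t(\zeta,v)+W(v_2),\qquad W(v_2)=\frac{V(y+dv_2)-V(y)}{d^{m+1}},$$
where $\Psi_t$ collects the remaining terms of (18). The function $W$ is convex, with $W(0)=0$ and $W'(0)=\eta+o(1)$. So $W(v_2)\ge-2\eta|v_2|$. Put
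$$\Psi_t^0(\zeta,v)=\mu'\Phi_0(\zeta)+t\mu\big(2\|\zeta-e_1\|^2+\|v\|^2\big)^{(m+1)/2}.$$
Its minimizers on $\mathbb R^3_+\times\mathbb R^2$ are the points $(\zeta,0)$ with $\zeta$ minimizing $\Phi_t$. By (17), (18) and (5),
$$\Psi_t-\Psi_t^0=O(\eta)+o(1)\tag{20}$$
uniformly on each compact set, and in the $C^2$ norm near $(e_2,0)$.

The functions $\Psi_t$ are also uniformly coercive. To see this, let $R^2=2\|\zeta-e_1\|^2+4v_1^2/\pi^2+v_2^2$. By (17), the regularization contributes at least $\frac\mu2R^{m+1}$. By Lemma 4(a), $\mu'\Phi_0\ge-\frac\mu4R^{m+1}-C(1+R)^m$. The other terms are $O(\eta)(1+R)^{m+1}$. So $\Psi_t\ge\frac\mu8R^{m+1}-C'$, with $C'$ independent of small $\eta$ and $d$.

Let $(\zeta,v)$ minimize $\Psi_t+W$, and let $(\zeta^0,0)$ minimize $\Psi_t^0$. The latter point is feasible for small $d$, so
$$\Psi_t(\zeta,v)-2\eta|v_2|\le\Psi_t(\zeta^0,0).$$
Thus $(\zeta,v)$ lies in a fixed compact set, and (20) gives $\Psi_t^0(\zeta,v)\le\min\Psi_t^0+O(\eta)+o(1)$. For small $\eta$ and then small $d$, all global minimizers therefore lie in any prescribed neighbourhood of the minimizers of $\Psi_t^0$.

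*Step 5: the trial $t=1$ is accepted.* By Lemma 4(b) and (20), there is a box around $(e_2,0)$, independent of small $\eta$ and $d$, on which $\partial_{\zeta_1}\Psi_1>0$, $\partial_{\zeta_3}\Psi_1>0$, and the Hessian of $\Psi_1$ in $(\zeta_2,v)$ is positive definite. By Step 4, all global minimizers lie in this box, so they have $\zeta_1=\zeta_3=0$.

On this face of the box, $\Psi_1+W$ is strictly convex. By (13), the rescaled critical point (19) lies in it. So (19) is the unique global minimizer. Its distance from $x$ is $\rho$, and it passes the test by (14).

*Step 6: the trial $t=1/2$ is rejected.* By Lemma 4(c) and Step 4, there is a fixed $c_0>0$ such that every global minimizer satisfies $Q(z'-z)\ge(1+c_0)d^m$ and $|y'|<1$. Stationarity of (18) in $y'$ gives
$$V'(y')+\tfrac12\lambda(\|x'-x\|)(y'-y)=\eta Q(z'-z)>G(d)=V'(y).$$
Hence $y'>y>0$ and $F(x')>F(x)$.

*Step 7: the trajectory.* Start from a point of the form in Step 3, with $d=d_0$ small. The first iteration accepts $t=1$. The new point has the same form, with $d_+$, $e_2$ and $e^{\mathrm i\vartheta}u$ in place of $d$, $e_1$ and $u$. The problem is invariant under simultaneous cyclic shifts of $z$ and $w$. So every later iteration rejects $t=1/2$ and accepts $t=1$. Therefore
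$$d_{k+1}=d_k\big(1-\kappa(d_k)d_k^\nu\big),\quad\kappa(d_k)\in[\kappa_0,\kappa_1],\qquad u_{k+1}=e^{\mathrm i\vartheta_k}u_k,\quad\vartheta_k\asymp d_k.$$
It follows that $d_{k+1}^{-\nu}-d_k^{-\nu}\asymp1$, so $d_k\asymp k^{-\alpha}$. Thus $(z_k,w_k,y_k)\to0$ and $\Delta_k=V(Y(d_k))\asymp k^{-\alpha mr}$.

If $mr\le a-1$, then $\alpha\le1$. The positive angles $\vartheta_k$ tend to zero and have infinite sum, so $u_k$ accumulates at every point of the unit circle.

If $mr>a-1$, then $\|x_k-x^*\|\ge|u_k-u^*|\asymp\sum_{j\ge k}\vartheta_j\asymp k^{1-\alpha}$. Theorem 2 gives the reverse bound. ∎

**Corollary 1.** *Let $p,q\ge2$, $p\ne q$, $a=(p+q+2)/2$ and $r>1$. Consider all bounded AHO-DC sequences for which the KL property holds with parameter $r$.*

*(i) They all converge if and only if $r>(p+q)/(2m)$.*

*(ii) They all converge linearly if and only if $r\ge(p+q+2)/(2m)$.*

*Both statements remain true if one considers only semi-algebraic problems and globally solved subproblems.*

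*Proof.* Sufficiency is Theorem 2. For necessity, recall that the KL property passes to smaller parameters. For (i), apply Theorem 5 with parameter $(a-1)/m=(p+q)/(2m)$. For (ii), apply it with any rational parameter in $[r,a/m)$. ∎

For example, take $(p,q)=(2,6)$ and $r=2$, which is the Polyak–Łojasiewicz case. Bounded HO-DC sequences converge, with superlinearly convergent objective values, while AHO-DC can circle forever.

## 7 Conclusions

For unequal orders $p,q\ge2$, we have found the exact global exponent and the exact KL thresholds of AHO-DC. The loss relative to HO-DC comes from the exponent $(p+q+2)/2$ in the acceptance test. With the exponent $m+1$, Theorems 1 and 2 give the adaptive algorithm the global rate $O(k^{-m/(m+1)})$ and the KL rates of [1]. By Theorem 5, no larger exponent in the range considered guarantees convergence for every $r>1$. We have also determined the worst-case superlinear order of HO-DC, which has a jump at $r=2$ when $m\ge2$. We have not determined the thresholds of AHO-DC when $m=1$, nor whether Theorems 4(ii) and 5 hold with $\psi=0$.
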